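# The Critical Radius at Which Fairness Increases Adversarial Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers used in high-stakes decisions are expected to treat groups equitably and to withstand small input perturbations. These goals are known to conflict for linear models of two Gaussians, and experiments suggest that they conflict for deep networks. This leaves open how severe the conflict can be when any classifier is allowed, and how strong an attack it requires.

This paper answers both questions in the worst case over all distributions on $\mathbb R^d$ whose features contain Gaussian noise of level $\sigma$. Every $\ell_p$ norm has a critical attack radius, determined here up to logarithmic factors. It is $\sigma$ for $\ell_1$, $\sigma d^{-1/4}$ for $\ell_2$, and $\sigma d^{-3/4}$ for $\ell_\infty$. Below this radius, every fair classifier can be made robust with negligible loss of accuracy and fairness. Above it, there are tasks on which fairness alone is essentially free, robustness alone is essentially free, and yet every fair classifier is essentially no better than a coin flip under attack. Finally, the paper gives an explicit post-processing method that attains the critical exponent for $p\ge2$ without access to data or group labels.

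## 1. Introduction

Automated decisions in lending, hiring, and identity verification are often subject to fairness constraints. The same systems receive inputs from parties who benefit from changing the outcome, so they must also be robust.

Tran, Zhu, Fioretto, and Van Hentenryck [1] showed that the first requirement can undermine the second. For threshold classifiers on two univariate Gaussians, they proved that equalizing error rates moves the decision boundary toward the data and raises the robust error. They observed the same effect in deep networks and described the conflict as unavoidable. Neither kind of evidence, however, tells whether a better classifier could escape it on general data.

This paper determines when that is possible, with no restriction on the classifier. The only assumption on the data is that the features contain Gaussian noise of level $\sigma$. The answer is governed by the radius
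$$
\sigma\, d^{-\kappa(p)},\qquad 
\kappa(p)=\begin{cases}\frac12-\frac1{2p},&1\le p\le2,\\[2pt] \frac34-\frac1p,&2\le p\le\infty.\end{cases}\tag{1}
$$
The contributions are as follows. (1) Below this radius, fairness and robustness are compatible on every such distribution, for any number of groups. (2) Above it, they can be *completely incompatible*, for accuracy parity, demographic parity, and equalized odds alike. (3) The cause is a geometric fact of independent interest: two mixtures of unit Gaussians can be almost perfectly distinguishable, even though a Euclidean displacement of about $d^{-1/4}$ turns one into the other. (4) An explicit mitigation attains the critical exponent for $p\ge2$, and its cost is only polylogarithmic in the inverse fairness tolerance. (5) Some tolerance is necessary: for exact accuracy parity no positive radius is safe, even in the plane.

The critical radius cannot be seen through linear models. On such data, the probability of lying within Euclidean distance $\epsilon$ of a hyperplane is at most $\epsilon/\sigma$. A substantial conflict for halfspaces therefore needs $\epsilon$ of order $\sigma$, which is larger than the true threshold by a factor of about $d^{1/4}$. The negative results are worst-case statements, and they do not say that fair models on typical data must be fragile.

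## 2. Related work

**Fairness.** Optimal classifiers under parity constraints may be randomized and can be found through Lagrangian duality [2, 3]. The proof of Theorem 6.2 uses a duality step of that kind. Cotter et al. [4] and Wu et al. [5] derandomize classifiers by comparing scores with hashed thresholds, and they study how consistently similar inputs are treated. The rounding used here follows that idea with a periodic threshold, which allows control of worst-case perturbations.

**Robustness.** Accuracy and robustness can conflict [6, 7], and couplings of distributions give lower bounds valid for all classifiers [8, 9]. Richardson and Weiss [10] gave conditions under which the Bayes classifier of a Gaussian mixture is robust or vulnerable. Their vulnerable examples let a variance tend to zero, whereas here all variances are at least $\sigma^2$.

Gaussian smoothing certifies robustness [11]. Since adding variance $o(\sigma^2/\sqrt d)$ barely changes noisy data, smoothing readily gives a randomized classifier that is robust at $\ell_2$ radius $o(\sigma d^{-1/4})$. The main result here is that no method can improve this exponent. The same exponent appears in the maximal Gaussian perimeter of convex sets [12, 13], a fact that does not by itself provide a hard classification task.

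Codes have been used to prove *computational* barriers to robustness [14]. The barrier in this paper is information-theoretic. Its proof combines secret sharing [15, 16], the soft-covering property of random codes [17], and the recursive majorities of varying arity introduced by Mossel and O'Donnell [18].

**Robustness and fairness.** The closest work is [1]. In the converse direction, Xu et al. [19] and Ma et al. [20] use linear models of Gaussian data to explain why adversarial training creates class disparities. Chai and Wang [21] identify ways in which robustness of accuracy and robustness of fairness reinforce each other. Rivas and Frank [22] trace empirical tradeoffs under a parity budget. These works do not give matching bounds over all classifiers and a general family of distributions.

## 3. Problem Settings

A task is a distribution $\Pi$ of triples $(X,A,Y)$. Here $X\in\mathbb R^d$ is a feature vector, $A$ is a protected attribute with finitely many values, and $Y\in[C]$ is a label, with $C\ge2$. Binary labels are written $\pm1$. The task is **$\sigma$-noisy** if
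$$
X=Z+\sigma G,\qquad G\sim\mathcal N(0,I_d)\text{ independent of }(Z,A,Y).
$$
The law of $(Z,A,Y)$ is arbitrary. This covers any data observed through Gaussian sensor noise. It also covers every Gaussian mixture whose covariances are at least $\sigma^2I_d$, including the model of [1].

A classifier is a Borel map $f$ from $\mathbb R^d$ to probability vectors on $[C]$. It predicts $c$ with probability $f_c(x)$, and inside probabilities $f(X)$ denotes the predicted label. It is *deterministic* if every $f_c(x)$ is $0$ or $1$. As in [1], it does not receive $A$ as an input.

Total variation distance is written $\mathrm{TV}$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants.

## 4. Preliminaries

### 4.1 Fairness

The *fairness violation* $\xi(f)$ refers to any one of the following notions.

- **Accuracy parity:** $\max_{a,a'}|\Pr(f(X)\ne Y\mid A=a)-\Pr(f(X)\ne Y\mid A=a')|$.
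- **Demographic parity:** $\max_{a,a',c}|\Pr(f(X)=c\mid A=a)-\Pr(f(X)=c\mid A=a')|$.
- **Equalized odds:** $\max_{a,a',y,c}|\Pr(f(X)=c\mid A=a,Y=y)-\Pr(f(X)=c\mid A=a',Y=y)|$.

Only conditioning events of positive probability count. A classifier is *exactly fair* if $\xi(f)=0$. Two facts follow directly from the definitions.

**(F1)** If, given each value of $(A,Y)$, the predictions of $f$ and $g$ are within $\beta$ in total variation, then their error rates differ by at most $\beta$ and their violations by at most $2\beta$.

**(F2)** Replacing the prediction by a uniform guess with probability $\delta$ multiplies the violation by $1-\delta$ and raises the error rate by at most $\delta$.

### 4.2 Robustness

The *natural error* and the *robust error* are
$$
\mathcal L^{\rm nat}(f)=\mathbb E[1-f_Y(X)],\qquad
\mathcal L^{\rm rob}(f;\epsilon)=\mathbb E\sup_{\|\tau\|_p\le\epsilon}\,[1-f_Y(X+\tau)].
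$$
Their difference is the *boundary error* [7]. For deterministic $f$, it is at most the probability that $f$ is not constant on the ball of radius $\epsilon$ around $X$.

### 4.3 Smoothing and rounding

Let $P_tu(x)=\mathbb E\,u(x+\sqrt t\,G)$. If $0\le u\le1$, then $P_tu$ is smooth and $t^{-1/2}$-Lipschitz in $\ell_2$.

For a classifier $h$, let $H_c=h_1+\dots+h_c$ be its *cumulative scores*, with $H_0=0$. Its *rounding at frequency $\omega$* is the deterministic classifier
$$
g(x)=c\iff H_{c-1}(x)\le\{\omega x_1\}<H_c(x),\tag{2}
$$
where $\{\cdot\}$ denotes the fractional part.

## 5. An Illustrative Example

Consider a screening task with a clearly measured binary score. In routine cases, which make up 90% of the population, the score equals the label. In the remaining exceptional cases, the score is right for one group and wrong for the other. The groups have equal size and cannot be told apart from the features.

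Following the score is Bayes optimal and robust, but the two groups have error rates of 0% and 10%. If exceptional cases can be recognized, overruling the score on half of them gives both groups an error rate of 5%, at no cost in accuracy. In fact, every classifier with equal error rates must overrule the score on half of the exceptional cases.

Suppose now that a small perturbation makes routine cases look exceptional. An attacker can then expose the whole population to a correction intended for one tenth of it, and the robust error becomes 50%. The next section determines how small that perturbation can be.

## 6. When Does Fairness Weaken Robustness?

This section states the main results. Their proofs are in Appendix A.

### The Critical Radius

For a task $\Pi$, consider three optimal values, each an infimum over all classifiers.

- **Fair optimum** $\mathsf F$: the least natural error of an exactly fair classifier.
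- **Robust optimum** $\mathsf R(\epsilon)$: the least robust error.
- **Joint optimum** $\mathsf J_\alpha(\epsilon)$: the least robust error of a classifier with violation at most $\alpha$.

The *conflict gap* measures how much more the two requirements cost together than the more expensive one costs alone:
$$
\Gamma_{d,\alpha}(\epsilon)=\sup_\Pi\big[\mathsf J_\alpha(\epsilon)-\max\{\mathsf F,\mathsf R(\epsilon)\}\big].
$$
The supremum is over $\sigma$-noisy binary tasks on $\mathbb R^d$.

**Theorem 6.1.** *Fix $p\in[1,\infty]$, $\alpha\in(0,1/4)$, and any of the three fairness notions. Then*
$$
\begin{aligned}
\lim_{d\to\infty}\Gamma_{d,\alpha}(\sigma d^{-\lambda})&=0&&\text{if }\lambda>\kappa(p),\\
\liminf_{d\to\infty}\Gamma_{d,\alpha}(\sigma d^{-\lambda})&\ge\tfrac12-\sqrt\alpha&&\text{if }\lambda<\kappa(p).
\end{aligned}
$$

The result follows from two quantitative statements, which match up to logarithmic factors.

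### The Two Sides of the Threshold

**Theorem 6.2.** *There is an absolute constant $c_0>0$ with the following property. For every $\sigma$-noisy task, classifier $f$, and $\delta\in(0,1/2)$, some deterministic classifier $g$ satisfies*
$$
\xi(g)\le\xi(f)+\delta,\qquad \mathcal L^{\rm rob}(g;\epsilon)\le\mathcal L^{\rm nat}(f)+\delta
$$
*for all three notions, all $p\in[1,\infty]$, and all*
$$
\epsilon\le\frac{c_0\,(\delta/C)^3}{\sqrt{\log(d/\delta)}}\;\sigma d^{-\kappa(p)}.
$$

The *robust* error of $g$ is compared with the *natural* error of $f$, which may be arbitrarily fragile. The radius does not depend on the number or the sizes of the groups.

**Theorem 6.3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $p\in[1,\infty]$, $\eta\in(0,1/2)$, and*
$$
\epsilon\ge\sigma d^{-\kappa(p)}\log^4d.
$$
*For each of the three notions, there is a $\sigma$-noisy finite Gaussian mixture, with two equally likely classes and two equally likely groups, such that:*

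1. *The Bayes error is at least $\eta$, and a Bayes-optimal halfspace has robust error at most $\eta+1/d$.*
2. *Some exactly fair deterministic classifier has natural error at most $\eta+1/d$.*
3. *Every classifier $f$, randomized or not, satisfies*
$$
\mathcal L^{\rm rob}(f;\epsilon)\ge\frac12-\frac{\xi(f)}{4\eta}-\frac1d.
$$

Thus *each requirement alone costs at most $1/d$, while the two together force chance-level performance*. The threshold is the same when the groups are the classes, which is the case analyzed in [1].

**Theorem 6.4.** *Let $d,p,\epsilon$ be as in Theorem 6.3, and consider accuracy parity with $A=Y$. There is a balanced $\sigma$-noisy binary task with $\max\{\mathsf F,\mathsf R(\epsilon)\}\le\frac16+\frac1d$ on which every classifier satisfies*
$$
\mathcal L^{\rm rob}(f;\epsilon)\ge\frac14-\frac{\xi(f)}4-\frac1d.
$$

### The Role of the Decision Boundary

Tran et al. [1] proposed the distance to the decision boundary as the link between fairness and robustness. Theorem 6.3 confirms this in a strong form. For small $\eta$, every accurate and fair deterministic classifier has nearly half of the population, or more, within distance $\epsilon$ of its boundary. The next result supplies the routine and exceptional cases that force this.

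**Theorem 6.5.** *For all sufficiently large $d$ and every $p\in[1,\infty]$, there are finite mixtures $\mu_0,\mu_1$ of Gaussians with covariance $I_d$ such that:*

1. *Some set $D$ has $\mu_0(D)\le d^{-2}$ and $\mu_1(D)\ge1-d^{-2}$.*
2. *Some coupling of $W_0\sim\mu_0$ and $W_1\sim\mu_1$ satisfies $\|W_0-W_1\|_p=O(d^{-\kappa(p)}\log^{15/4}d)$ with probability at least $1-d^{-2}$.*

Ignoring logarithms, the construction works as follows. A secret bit is split into $\sqrt d$ shares, and each share is encoded in its own block of $\sqrt d$ coordinates. A random code makes the share readable when the norm of the block's noise is below its median, and hides it otherwise. The sharing scheme is chosen so that the readable shares usually determine the secret, while about $d^{1/4}$ of them are pivotal. Among these, a few have noise norm within $d^{-1/4}$ of the median. Pushing those few across the median erases the secret.

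Using the secret bit as the label shows that (1) is also the critical radius for the conflict between *accuracy* and robustness on noisy data.

## 7. A Mitigating Solution with Signed Smoothing

The classifier of Theorem 6.2 depends on the task, and its radius shrinks polynomially with the fairness tolerance. For $p\ge2$, both drawbacks can be removed. The idea is to smooth at several noise levels and cancel the resulting change in group rates by Richardson extrapolation.

Given $\delta,\beta\in(0,1/2)$, set $m=\lceil\log_2(C/\beta)\rceil$ and
$$
t_j=\frac{j^2}{4m^2\sqrt d}\ \ (1\le j\le m),\qquad t_0=\frac{\delta t_1}{8C},\qquad w_j=\prod_{0\le i\le m,\ i\ne j}\frac{t_i}{t_i-t_j}.
$$
For a classifier $f$, define
$$
h_c=(1-\delta)\sum_{j=0}^mw_j\,P_{\sigma^2t_j}f_c+\frac\delta C.\tag{3}
$$
Let $g$ be the rounding of $h$ at frequency $\omega=(m+3)/(\sigma\sqrt{t_0})$.

**Theorem 7.1.** *Formula (3) defines a classifier. For every $z\in\mathbb R^d$ and $p\ge2$:*

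1. *The law of $g(z+\sigma G)$ is within $\beta$, in total variation, of $(1-\delta)\,\mathrm{Law}(f(z+\sigma G))+\delta\,\mathrm{Unif}[C]$.*
2. *The probability that $g$ is not constant on the $\ell_p$ ball of radius $\epsilon$ around $z+\sigma G$ is at most*
$$
b=140\,C^{3/2}m^2\delta^{-1/2}\,d^{\kappa(p)}\epsilon/\sigma.
$$

*Consequently, on every $\sigma$-noisy task,*
$$
\xi(g)\le(1-\delta)\xi(f)+2\beta,\qquad\mathcal L^{\rm rob}(g;\epsilon)\le\mathcal L^{\rm nat}(f)+\delta+\beta+b.
$$

The guarantee holds for each clean input $z$. One classifier therefore works for all protected attributes at once, including those unknown to its designer. The tolerance $\beta$ is cheap, but it cannot be set to zero.

**Theorem 7.2.** *For every $\eta\in(0,1/20]$ there is $c_\eta>0$ such that the following holds for accuracy parity, every $p$, and every $0<\epsilon\le\eta\sigma$. Some $\sigma$-noisy binary task on $\mathbb R^2$ with two groups has $\mathsf R(\epsilon)\le2\eta$ and $\mathsf F\le4\eta$, but*
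$$
\mathsf J_\alpha(\epsilon)\ge\tfrac12-3\eta\qquad\text{for all }0\le\alpha\le\exp(-c_\eta\sigma^2/\epsilon^2).
$$

Any general method must thus lose a factor of order $\sqrt{\log(1/\beta)}$ in the radius as $\beta\to0$. Theorem 7.1 loses $\log^2(1/\beta)$.

## 8. Conclusions

This paper located the attack radius at which fairness and robustness can become incompatible on noisy data. Below $\sigma d^{-\kappa(p)}$, a substantial conflict can always be removed by changing the classifier. Above it, the conflict can be total and no classifier escapes it.

The exponents of $d$ are sharp, but the logarithmic factors and the dependence on the tolerances are not determined exactly. The hard tasks have very many mixture components and need large $d$, so they give no numerical prediction for image benchmarks. All results concern population errors, and the cost of learning from finite samples is a separate question.

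## A. Missing Proofs

By rescaling, $\sigma=1$ throughout. The univariate standard normal density is $\varphi$. Auxiliary propositions appear after the first proof that uses them.

### Proof of Theorem 6.1

Let $\lambda>\kappa(p)$ and fix $0<\delta\le\alpha$. For large $d$, Theorem 6.2 applies at radius $\epsilon=d^{-\lambda}$. Applying it to exactly fair classifiers and taking the infimum gives $\mathsf J_\alpha(\epsilon)\le\mathsf F+\delta$ on every task. A task with a constant label shows that the gap is nonnegative, so its limit is zero.

Let $\lambda<\kappa(p)$. For large $d$, Theorem 6.3 applies with $\eta=\sqrt\alpha/2$. The gap is then at least $\frac12-\frac{\alpha}{4\eta}-\eta-\frac2d=\frac12-\sqrt\alpha-\frac2d$. ∎

### Proof of Theorem 6.2

Set
$$
\theta=\frac\delta{12},\quad s=\frac\theta{\sqrt d},\quad K=\sqrt{2\log(d/\theta)},\quad L=\frac{CK}\theta,\quad\omega=\frac{2CL}\theta.
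$$
Let $i$ range over the values of $(A,Y)$ with positive probability, and let $\mathbb E_i$ denote conditional expectation.

**i) Changing the noise.** By Pinsker's inequality,
$$
\mathrm{TV}\big(\mathcal N(0,I_d),\mathcal N(0,(1+s)I_d)\big)\le s\sqrt{d/8}\le\theta.
$$
Let $\psi$ be the Huber function, equal to $x^2/2$ for $|x|\le K$ and to $K|x|-K^2/2$ otherwise. Then $e^{-\psi(x)}\ge e^{-x^2/2}$ and $\int e^{-\psi}\le\sqrt{2\pi}+2e^{-K^2/2}/K$. The density proportional to $e^{-\psi}$ is therefore within $e^{-K^2/2}=\theta/d$ of $\varphi$ in total variation.

Let $N$ have $d$ independent coordinates with this density, independent of $(Z,A,Y)$. Put
$$
X'=Z+\sqrt{1+s}\,N,\qquad X''=Z+\sqrt{1+s}\,G.
$$
Given $i$, the law of $X''$ is within $\theta$ of the laws of both $X$ and $X'$. The conditional density $\rho_i$ of $X'$ satisfies
$$
\rho_i(x)\le e^{K\|x-x'\|_1}\rho_i(x'),\tag{4}
$$
because the noise density does and the inequality is preserved by mixing.

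**ii) An $\ell_1$-Lipschitz substitute for $f$.** Let $\mathcal H$ be the convex set of classifiers whose cumulative scores are $L$-Lipschitz in $\ell_1$. Let $\Lambda$ be the compact convex set of arrays $\lambda_{i,c}\ge0$ with $\sum_i\max_c\lambda_{i,c}\le1$. Writing $S_c=\sum_i\lambda_{i,c}\rho_i$,
$$
\max_i\mathrm{TV}\big(\mathbb E_if(X'),\mathbb E_ih(X')\big)=\max_{\lambda\in\Lambda}\int\sum_c(f_c-h_c)S_c.\tag{5}
$$

Fix $\lambda\ne0$, let $t=C/\theta$, and take $h_c=S_c^t/\sum_{c'}S_{c'}^t$. By (4), each cumulative score is either constant or the logistic function of a $2tK$-Lipschitz function. Hence $h\in\mathcal H$.

Let $S_*=\max_cS_c$, so that $\int S_*\le1$. Since $r^t(1-r)\le1/t$ on $[0,1]$,
$$
\sum_c(f_c-h_c)S_c\le\sum_ch_c(S_*-S_c)\le S_*\sum_c\Big(\frac{S_c}{S_*}\Big)^t\Big(1-\frac{S_c}{S_*}\Big)\le\theta S_*.
$$
So for each $\lambda$, some $h\in\mathcal H$ makes the integral in (5) at most $\theta$.

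That integral is affine in $\lambda$ and in the finite vector $(\int h_c\rho_i)_{i,c}$, which ranges over a bounded convex set. The minimax theorem, applied to the closure of this set, gives a single $h\in\mathcal H$ for which (5) is at most $2\theta$.

**iii) Smoothing and rounding.** Let $\bar h=P_sh$. Its cumulative scores $\bar H_c$ are smooth, $L$-Lipschitz in $\ell_1$, and $s^{-1/2}$-Lipschitz in $\ell_2$. Since $\mathbb E_i\bar h(X)=\mathbb E_ih(X'')$, the previous steps give
$$
\mathrm{TV}\big(\mathbb E_i\bar h(X),\mathbb E_if(X)\big)\le\theta+2\theta+2\theta.
$$
Let $g$ be the rounding of $\bar h$ at frequency $\omega$. The total variation between two laws on $[C]$ is at most $C$ times the largest difference of their cumulative probabilities. By Proposition A.1(a), rounding adds at most $C(L+1)/\omega\le\theta$. By (F1),
$$
\xi(g)\le\xi(f)+12\theta,\qquad\mathcal L^{\rm nat}(g)\le\mathcal L^{\rm nat}(f)+6\theta.
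$$

**iv) Boundary error.** Any $\tau$ with $\|\tau\|_p\le r d^{-\kappa(p)}$ splits as $\tau'+\tau''$ with
$$
\|\tau'\|_1\le r,\qquad\|\tau''\|_2\le rd^{-1/4}.
$$
For $p\ge2$, take $\tau'=0$ and use Hölder's inequality. For $p<2$, let $\tau'$ keep the coordinates exceeding $v=r/\sqrt d$ in absolute value. Then $\|\tau'\|_1\le v^{1-p}\|\tau\|_p^p\le r$ and $\|\tau''\|_2^2\le v^{2-p}\|\tau\|_p^p\le r^2/\sqrt d$.

Such a perturbation changes $\omega x_1-\bar H_c(x)$ by at most $(\omega+L+\theta^{-1/2})r\le2\omega r$. By Proposition A.1(b), the boundary error is at most $16C\omega r$. This equals $\theta$ for $r=\theta^3/(32C^3K)$, which gives the stated radius. ∎

**Proposition A.1.** *Let $h$ have smooth cumulative scores with $|\partial_1H_c|\le L$, and let $g$ be its rounding at frequency $\omega\ge\max\{2,2L\}$. Put $U_c(x)=\omega x_1-H_c(x)$ and $X=z+G$, where $z$ is arbitrary.*

*(a) For every $c$, $|\Pr(g(X)\le c)-\mathbb EH_c(X)|\le(L+1)/\omega$.*

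*(b) If $|U_c(x+\tau)-U_c(x)|\le r$ for all $x$, $c$, and $\|\tau\|_p\le\epsilon$, then $g$ is constant on the $\epsilon$-ball around $X$ with probability at least $1-8Cr$.*

*Proof.* Condition on $X_2,\dots,X_d$.

(a) On an interval $I=[l/\omega,(l+1)/\omega)$, the range of $H_c$ has length at most $L/\omega$. The averages over $I$ of $H_c$ and of $\mathbf 1[g\le c]=\mathbf 1[\{\omega x_1\}<H_c]$ both lie in the closure of this range. The difference of these two functions is therefore bounded by $1$ and has average at most $L/\omega$ in absolute value.

Its integral over $I$ against $\varphi(x_1-z_1)$ is thus at most $(L/\omega)\Pr(X_1\in I)$ plus $\omega^{-1}$ times the oscillation of the density on $I$. The oscillations sum to at most $2\varphi(0)<1$, which proves (a).

(b) By (2),
$$
\mathbf 1[g\le c]=\lfloor U_0\rfloor-\lfloor U_c\rfloor=H_c+\{U_c\}-\{U_0\}.\tag{6}
$$
So $g$ is constant on the ball unless one of $U_0(X),\dots,U_{C-1}(X)$ is within $r$ of an integer.

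Since $\omega/2\le\partial_1U_c\le3\omega/2$, the values of $x_1$ at which $\{U_c\}$ takes a given value are at least $2/(3\omega)$ apart. By unimodality, the sum of $\varphi(x_1-z_1)$ over them is at most $3\omega/2+1$. Hence $\{U_c(X)\}$ has density at most $(2/\omega)(3\omega/2+1)\le4$. A union bound proves (b). ∎

### Proof of Theorem 6.3

Take $\mu_0,\mu_1,D$ from Theorem 6.5 in dimension $d-1$, and put $\gamma=(d-1)^{-2}$. For large $d$, we have $2\gamma\le1/d$, and the coupling satisfies $\|W_0-W_1\|_p\le\epsilon$ with probability at least $1-\gamma$.

**i) The task.** Let $S\in\{\pm1\}$ be uniform, and let $B\in\{0,1\}$ be independent of $S$ with $\Pr(B=1)=2\eta$. Given $(S,B)$, draw $W\sim\mu_B$ and an independent standard normal $G_1$. Set
$$
X=(TS+G_1,\;W),
$$
where $T$ is large enough that $\Pr(|G_1|\ge T-\epsilon)\le\gamma$.

- If $B=0$, let $Y=S$ and let $A$ be an independent fair bit.
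- If $B=1$, let $Y$ be an independent uniform sign. For accuracy parity and equalized odds, let $A=\mathbf 1[Y\ne S]$. For demographic parity, let $A=\mathbf 1[S=-1]$.

This task is $1$-noisy, and both $A$ and $Y$ are uniform.

**ii) The violation.** For a classifier $f$, let
$$
v=\Pr(f(X)\ne S\mid B=1),\qquad q_\pm=\Pr(f(X)=1\mid B=1,S=\pm1).
$$
Then $q_+-q_-=1-2v$. Given any conditioning event of the relevant fairness notion, $B=1$ has probability $2\eta$. The cases with $B=0$ contribute equally to both groups.

On $B=1$, the two error rates compared by accuracy parity are $v$ and $1-v$. The two positive rates compared by either of the other notions are $q_+$ and $q_-$. In every case,
$$
\xi(f)=2\eta\,|1-2v|.\tag{7}
$$

**iii) Robustness alone.** On $B=1$ the label is independent of $X$, so the Bayes error is at least $\eta$. The difference of the two class densities has the sign of $\varphi(x_1-T)-\varphi(x_1+T)$, so $\operatorname{sign}(x_1)$ is Bayes optimal. With probability at least $1-\gamma$, it outputs $S$ on the whole $\epsilon$-ball around $X$. Its robust error is therefore at most $\eta+\gamma$.

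**iv) Fairness alone.** For $t\in\mathbb R$, define
$$
f^{(t)}(x_1,w)=\begin{cases}-\operatorname{sign}(x_1),&w\in D\text{ and }x_1\le t,\\ \operatorname{sign}(x_1),&\text{otherwise.}\end{cases}\tag{8}
$$
Each $f^{(t)}$ has natural error at most $\eta+2\gamma$. Its value of $v$ is continuous in $t$, with limit at most $\gamma$ at $-\infty$ and at least $1-2\gamma$ at $+\infty$. Some $t$ gives $v=1/2$, and that classifier is exactly fair by (7).

**v) Both together.** Draw the coupled pair $(W_0,W_1)$ independently of $(S,G_1)$. For every $f$,
$$
\mathbb E\sup_{\|\tau\|_p\le\epsilon}\big[1-f_S((X_1,W_0)+\tau)\big]\ge\mathbb E\big[1-f_S(X_1,W_1)\big]-\gamma=v-\gamma.\tag{9}
$$
The left side is the robust error given $B=0$. The robust error given $B=1$ is at least $1/2$. By (7), $v\ge\frac12-\frac{\xi(f)}{4\eta}$, and the third claim follows. ∎

### Proof of Theorem 6.4

Modify the previous task so that $\Pr(B=1)=1/3$, $S=1$ whenever $B=1$, and $A=Y$. On $B=0$, the sign $S$ remains uniform. The label is still uniform, so
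$$
\xi(f)=|2\Pr(f(X)=1)-1|.
$$

The halfspace has robust error at most $1/6+\gamma$. Each classifier (8) has natural error at most $1/6+2\gamma$. Its positive rate is continuous in $t$, with limits at least $2/3-\gamma$ and at most $1/3+2\gamma$. One of these classifiers is therefore exactly fair.

For any $f$, let $u=\Pr(f(X)\ne S\mid B=0)$ and $v=\Pr(f(X)\ne S\mid B=1)$. Then
$$
\Pr(f(X)=1)\ge\tfrac23\big(\tfrac12-u\big)+\tfrac13(1-v),
$$
which gives $2u+v\ge\frac12-\frac32\xi(f)$.

Apply the argument of (9) on the event $S=1$. The robust error given $B=0$ is then at least $\max\{u,v/2-\gamma\}\ge(2u+v)/4-\gamma$. Hence
$$
\mathcal L^{\rm rob}(f;\epsilon)\ge\frac16+\frac{2u+v}6-\gamma\ge\frac14-\frac{\xi(f)}4-\gamma.\qquad∎
$$

### Proof of Theorem 6.5

All estimates below are for sufficiently large $d$. Set
$$
j=\Big\lfloor\frac{d^{1/4}}{\log^{5/2}d}\Big\rfloor,\qquad k=\big\lfloor\sqrt{d\log d}\big\rfloor,\qquad m=32\lceil200\log d\rceil,
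$$
and fix a prime $q\in(d/2,d]$.

**i) Sharing the secret.** Proposition A.2 gives a tree of majority gates $F_0$ with $n\le j^2(\log_2j)^3\le\sqrt d/\log^2d$ leaves. Let $F$ be the formula that is satisfied when at least $15m/32$ of $m$ disjoint copies of $F_0$ are satisfied. A set of leaves *satisfies* a formula if setting exactly those leaves to true makes it true. The formula $F$ has $mn$ leaves, all its arities are below $q$, and $mnk=O(d/\sqrt{\log d})\le d$.

Share a bit $b\in\{0,1\}\subset\mathbb F_q$ as in [15, 16]. The root holds $b$. A gate with threshold $t$ and value $u$ draws a uniform polynomial of degree below $t$ with constant term $u$. It gives the value of this polynomial at $i$ to its $i$-th child. The values at the leaves are the *shares*.

If a set of leaves satisfies $F$, its shares determine $b$ by interpolation. If it does not, their joint law is the same for both values of $b$. This follows by induction. At an unsatisfied gate, fewer than $t$ children are satisfied, so their values are uniform and independent. The observed shares below each other child have a law that does not depend on that child's value.

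**ii) Three radii.** Let $G\sim\mathcal N(0,I_k)$ and $R=\|G\|_2$. The density of $R-\sqrt k$ is unimodal, and by Stirling's formula it converges locally uniformly to that of $\mathcal N(0,1/2)$. So the density of $R$ is at most $1$ everywhere and at least $1/3$ between its quartiles, which are $\sqrt k+O(1)$.

Let $r_2$ be the median of $R$, and define $r_0,r_1$ by
$$
\Pr(r_0\le R<r_2)=\frac1{2j},\qquad r_1=r_2\,d^{-17/k}.
$$
Then
$$
r_2-r_0\le\frac3{2j},\qquad\gamma:=\Pr(r_1<R<r_2)\le r_2-r_1=O\Big(\frac{\log d}{\sqrt k}\Big).\tag{10}
$$

Let $\pi_1$ be the law of $G$ given $R\ge r_2$. Let $\pi_2$ be the law of $(r_2/r_0)G$ given $r_0\le R<r_2$. Write $V(r)$ for the volume of a ball of radius $r$ in $\mathbb R^k$. The Gaussian density at radius $r$ is at most $1/V(r)$, because it decreases radially and integrates to one. Both $\pi_1$ and $\pi_2$ therefore have densities at most
$$
\frac{2j}{V(r_2)}\le\frac{d^{-16}}{V(r_1)}\le\frac{\zeta^3}{qV(r_1)},\qquad\zeta=d^{-5}.
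$$
Proposition A.3, with $r=r_1$, provides codeword distributions $\nu_u$ for $u\in\mathbb F_q$, a decoder, and laws $\bar\pi_1,\bar\pi_2$. Its error bound is $3q\zeta\le3d^{-4}$ per block, and hence at most $3d^{-3}$ over all $mn$ blocks.

**iii) The mixtures.** To sample $W_b\sim\mu_b$, first share $b$. For each leaf, with share $u$, draw a codeword from $\nu_u$ and add independent $\mathcal N(0,I_k)$ noise. Concatenate these blocks, and pad to dimension $d$ with independent standard normal coordinates. This is a finite mixture of Gaussians with covariance $I_d$.

**iv) The mixtures are distinguishable.** Call a leaf *readable* if its noise has norm at most $r_1$. Leaves are readable independently with probability $1/2-\gamma$. By Pinsker's inequality and (10), the readable set in one copy of $F_0$ is within
$$
\gamma\sqrt{2n}=O(\log^{-1/4}d)\le\tfrac1{64}
$$
of a uniformly random subset in total variation. It thus satisfies that copy with probability at least $31/64$.

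The top threshold is $30m/64$. By Hoeffding's inequality, the readable leaves satisfy $F$ except with probability $e^{-m/2048}\le d^{-3}$. Except with probability $3d^{-3}$, the decoder returns the correct share at each readable leaf and $\bot$ at every other leaf. So $b$ can be recovered with error at most $4d^{-3}$. Let $D$ be the set where this procedure outputs $1$. This proves the first claim.

**v) Erasing the secret.** Assign each leaf a state according to its noise norm $R$. It is *safe* if $R<r_0$, *fragile* if $r_0\le R<r_2$, and *erased* if $R\ge r_2$. These states have the distribution in Proposition A.2, whose terms *alive* and *critical* are used here.

In each critical copy of $F_0$, select the first fragile leaf whose erasure makes the copy false. Multiply the noise of every selected leaf by $r_2/r_0$, and call the resulting vector $W_b'$. At most $mk$ coordinates change, and by (10),
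$$
\|W_b'-W_b\|_2\le\sqrt m\,\frac{r_2}{r_0}(r_2-r_0)\le\frac{3\sqrt m}j.\tag{11}
$$

Let $E$ be the set of leaves that are neither erased nor selected. It satisfies a copy only if that copy is alive and not critical, which has probability at most $28/64$. By Hoeffding's inequality, $E$ fails to satisfy $F$ with probability at least $1-d^{-3}$.

Condition on any assignment of states for which $E$ fails. The states are independent of the shares and codewords, and their law does not depend on $b$. They also determine the selected leaves. Given the shares, the blocks of $W_b'$ are therefore independent. An erased block with share $u$ has law $\nu_u*\pi_1$, and a selected block has law $\nu_u*\pi_2$.

Replace these blocks by independent samples from $\bar\pi_1$ and $\bar\pi_2$, respectively. This changes the conditional law by at most $3d^{-3}$. The new vector depends on the shares only through those in $E$, so by step i) its law does not depend on $b$. Averaging over the states gives
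$$
\mathrm{TV}(W_0',W_1')\le7d^{-3}.
$$

**vi) The coupling.** Couple $W_0'$ and $W_1'$ maximally, and draw each $W_b$ from its conditional law given $W_b'$. By (11), with probability at least $1-7d^{-3}$, the vector $W_0-W_1$ has at most $2mk$ nonzero coordinates and
$$
\|W_0-W_1\|_2\le6\sqrt m/j=O(d^{-1/4}\log^3d).
$$

For $p\le2$, Hölder's inequality multiplies this bound by $(2mk)^{1/p-1/2}$. Since $mk=O(\sqrt d\log^{3/2}d)$, the result is $O(d^{-\kappa(p)}\log^{15/4}d)$.

For $p>2$, rotate both mixtures by the same orthogonal matrix $Q$, which preserves their covariances and the first claim. For Haar-distributed $Q$ and fixed $x$, the spherical cap bound gives
$$
\Pr\Big(\|Qx\|_\infty>\|x\|_2\sqrt{8\log d/d}\Big)\le2d^{-3}.
$$
By Fubini's theorem, some fixed $Q$ has failure probability at most $2d^{-3}$ for the random vector $x=W_0-W_1$. Since $\|\cdot\|_p\le d^{1/p}\|\cdot\|_\infty$, the rotated pair is within $O(d^{1/p-3/4}\log^{7/2}d)$ except with probability $9d^{-3}\le d^{-2}$. ∎

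The next proposition adapts the construction of Mossel and O'Donnell [18] to the erasure of a single leaf.

**Proposition A.2.** *Let $j\ge4$ be an integer. Let leaves be independently erased with probability $1/2$, fragile with probability $1/(2j)$, and safe otherwise. Call a formula* alive *if its non-erased leaves satisfy it. Call it* critical *if it is alive and erasing some single fragile leaf makes it false. There is a tree of odd-arity majority gates, with at most $j^2(\log_2j)^3$ leaves, that is alive with probability $1/2$ and critical with probability at least $1/16$.*

*Proof.* Put $j_0=j$, $j_{i+1}=\lfloor2\sqrt{j_i}\rfloor$, and $h=\lceil\log_2\log_2j\rceil$. Leaves have level $0$. A node of level $i+1$ is the majority of $2j_i-1$ disjoint nodes of level $i$, and the root has level $h$.

By induction, $4\le j_i\le4(j/4)^{2^{-i}}$. Hence $j_h\le8$, and the number of leaves is at most $8^h(j/4)^2\le j^2(\log_2j)^3$. By symmetry, every node is alive with probability $1/2$.

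It remains to show that an alive node of level $i$ is critical with conditional probability at least $1/j_i$. This holds for $i=0$. An alive node of level $i+1$ has exactly $j_i$ alive children with conditional probability
$$
2\binom{2j_i}{j_i}4^{-j_i}\ge j_i^{-1/2}.
$$
Given which children are alive, at least one of these $j_i$ children is critical with probability at least $1-(1-1/j_i)^{j_i}\ge1-1/e$. The parent is then critical. Finally, $(1-1/e)j_i^{-1/2}\ge1/j_{i+1}$, because $\lfloor2\sqrt x\rfloor\ge1.6\sqrt x$ for integers $x\ge4$. ∎

**Proposition A.3.** *Let $r>0$ and $\zeta\in(0,1)$. Let $\pi_1,\pi_2$ be laws on $\mathbb R^k$ with densities at most $\zeta^3/(qV(r))$. There are finitely supported laws $(\nu_u)_{u\in\mathbb F_q}$, a decoder, and laws $\bar\pi_1,\bar\pi_2$ such that, for every $u$:*

*(a) For independent $z\sim\nu_u$ and $G\sim\mathcal N(0,I_k)$, with probability at least $1-3q\zeta$ the decoder maps $z+G$ to $u$ if $\|G\|_2\le r$, and to $\bot$ otherwise.*

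*(b) $\mathrm{TV}(\nu_u*\pi_i,\bar\pi_i)\le3q\zeta$ for $i=1,2$.*

*Proof.* For an integer $M$, let $\Omega$ be a cube of volume $qMV(r)/\zeta$, and put $\bar\pi_i=\mathrm{Unif}(\Omega)*\pi_i$. Take $M$ large enough that $\bar\pi_i(\Omega^c)\le\zeta/2$ for both $i$.

Draw codewords $z_{u,l}$, for $u\in\mathbb F_q$ and $l\in[M]$, independently and uniformly from $\Omega$. Let $\nu_u$ be uniform on $z_{u,1},\dots,z_{u,M}$. If exactly one codeword lies within distance $r$ of its input, the decoder returns that codeword's symbol. Otherwise it returns $\bot$.

The event in (a) can fail only if another codeword lies within distance $r$ of $z+G$. Averaged over the codebook, this has probability at most $qMV(r)/|\Omega|=\zeta$.

For (b), let $\rho\le\zeta^2M/|\Omega|$ be the density of $\pi_i$, and let $\bar\rho$ be that of $\bar\pi_i$. The density $\rho_u(x)=M^{-1}\sum_l\rho(x-z_{u,l})$ has mean $\bar\rho(x)$ and variance at most $\zeta^2\bar\rho(x)/|\Omega|$. By Cauchy–Schwarz,
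$$
\mathbb E\int|\rho_u-\bar\rho|\le\zeta\int_\Omega\sqrt{\bar\rho/|\Omega|}+2\bar\pi_i(\Omega^c)\le2\zeta.
$$
Thus each of the $3q$ error quantities has expectation at most $\zeta$. Some codebook makes their sum at most $3q\zeta$. ∎

### Proof of Theorem 7.1

Note that $m\ge3$.

**i) The weights.** The $w_j$ are the Lagrange weights for evaluation at $0$, so they sum to $1$. Also $w_0>0$. For $j\ge1$,
$$
|w_j|=\frac{t_0}{t_j-t_0}\prod_{1\le i\le m,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{t_0}{t_j-t_0}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac{4t_0}{j^2t_1}.
$$
Hence $\sum_{j\ge1}|w_j|\le\delta/C$ and $\sum_{j\ge0}|w_j|\le3/2$. The first bound gives $h_c\ge0$, and clearly $\sum_ch_c=1$. So $h$ is a classifier.

**ii) Boundary error.** Put $y=\sqrt{t_0}<1$. Each $H_c$ is $L$-Lipschitz in $\ell_2$ with $L=3/(2y)\le\omega/2$. An admissible perturbation has Euclidean norm at most $\epsilon'=d^{1/2-1/p}\epsilon$, so it changes $U_c$ by at most $3\omega\epsilon'/2$. Proposition A.1(b) bounds the probability in the second claim by $12C\omega\epsilon'$. This is at most $b$, since
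$$
\omega=m(m+3)\sqrt{32C/\delta}\;d^{1/4}.
$$

**iii) Extrapolation error.** Let $u=f_1+\dots+f_c$ and $F(t)=P_{1+t}u(z)$. By the heat equation, the operator $\frac12\Delta P_v$ has norm at most
$$
\frac{\mathbb E\big|\|G\|_2^2-d\big|}{2v}\le\frac{\sqrt{d/2}}v
$$
on bounded functions. Since $F^{(n)}(t)=(\frac12\Delta P_{1/n})^nP_tu(z)$,
$$
|F^{(n)}(t)|\le\big(n\sqrt{d/2}\big)^n\le n!\,(2\sqrt d)^n\qquad(t\ge0).
$$
All $m+1$ nodes are at most $1/(4\sqrt d)$. The Lagrange remainder formula therefore gives
$$
\Big|\sum_jw_jF(t_j)-F(0)\Big|\le(2\sqrt d)^{m+1}\prod_jt_j\le2^{-m-1}.
$$
With $X=z+G$, this shows that $\mathbb EH_c(X)$ is within $2^{-m-1}$ of $(1-\delta)\mathbb Eu(X)+\delta c/C$.

**iv) Rounding error.** Fix $x_2,\dots,x_d$. Each $P_tu$ extends to an entire function of $x_1$, bounded by $\exp((\operatorname{Im}x_1)^2/(2t))$. On the strip $|\operatorname{Im}x_1|\le y$, it follows that $|H_c|\le\frac32\sqrt e+\delta\le3$.

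Shift the integral over $x_1$ to the line $\operatorname{Im}x_1=y$. Since $|\varphi(x+\mathrm iy)|=e^{y^2/2}\varphi(x)$, for every integer $l\ge1$ and every $c\ge0$,
$$
\big|\mathbb E\,e^{2\pi\mathrm il\,U_c(X)}\big|\le e^{y^2/2}e^{-2\pi l(\omega y-3)}\le2e^{-2\pi lm}.
$$
The series $\{x\}=\frac12-\sum_{l\ge1}\frac{\sin2\pi lx}{\pi l}$ converges boundedly off the integers, and $U_c(X)$ has a density. Hence $|\mathbb E\{U_c(X)\}-\frac12|\le e^{-2\pi m}$. By (6),
$$
|\Pr(g(X)\le c)-\mathbb EH_c(X)|\le2e^{-2\pi m}\le2^{-m-1}.
$$

Together with step iii), every cumulative probability is within $2^{-m}\le\beta/C$ of its target. This proves the first claim. The consequences follow by averaging over $Z$ given $(A,Y)$ and applying (F1) and (F2). ∎

### Proof of Theorem 7.2

**i) The task.** Let $N=\lceil8/\eta^2\rceil$ and $\omega_l=2\pi l/\epsilon$. Define the real functions
$$
Q(w)=\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)e^{\mathrm i\omega_lw},\qquad
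\widetilde Q(x)=\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)e^{2\mathrm i\omega_lx+\omega_l^2}.
$$
The function $Q$ is the Fejér kernel of period $\epsilon$, so it is nonnegative and has average $1$ over each period. Also $|\widetilde Q|\le M:=Ne^{(2\pi N/\epsilon)^2}$.

Let $S$ be a uniform sign, $A$ a fair bit, and $V,G_1,G_2$ standard normal, all independent. Put $W=V+G_2$ and $X=(TS+G_1,W)$, where $\Pr(|G_1|\ge T-\epsilon)\le\eta$. Independently of the noise, set $Y=-S$ with probability
$$
\eta\big(1+(-1)^A\,\widetilde Q(V)/M\big),
$$
and set $Y=S$ otherwise. This task is $1$-noisy and $\Pr(Y\ne S)=\eta$. The classifier $\operatorname{sign}(x_1)$ shows that $\mathsf R(\epsilon)\le2\eta$.

**ii) The violation.** Given $W$, the variable $V$ has law $\mathcal N(W/2,1/2)$. Hence $\mathbb E[\widetilde Q(V)\mid W]=Q(W)$. Let $\mu_0=\mathcal N(0,2)$, $\bar Q=\int Q\,d\mu_0$, and $d\mu_1=Q\,d\mu_0/\bar Q$. For a classifier $f$, let $v$ be the probability that its prediction differs from $S$ when $W$ is drawn from $\mu_1$ instead. Subtracting the two group error rates gives
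$$
\xi(f)=\frac{2\eta}M\Big|\mathbb E\big[\widetilde Q(V)(2f_S(X)-1)\big]\Big|=\frac{2\eta\bar Q}M\,|1-2v|.\tag{12}
$$

On each period interval $I$, both $\mu_0(I)$ and $\int_IQ\,d\mu_0$ lie between $\epsilon$ times the minimum and $\epsilon$ times the maximum of the density of $\mu_0$ on $I$. The oscillations of this density sum to less than $1$, so
$$
\sum_I\Big|\mu_0(I)-\int_IQ\,d\mu_0\Big|\le\epsilon.
$$
Thus $|\bar Q-1|\le\epsilon$, and $\mu_0,\mu_1$ can be coupled to fall in the same interval with probability at least $1-\epsilon$.

**iii) Fairness alone.** Let $D$ be the set of points within $\eta\epsilon/2$ of $\epsilon\mathbb Z$. The same comparison on period intervals gives $\mu_0(D)\le2\eta$. Off $D$,
$$
Q\le\frac1{N\sin^2(\pi\eta/2)}\le\frac18,
$$
so $\mu_1(D)\ge3/4$. Each classifier (8) then has natural error at most $4\eta$. Its value of $v$ is continuous in $t$, with limits at most $\eta$ and at least $3/4-\eta$. By (12), one of these classifiers is exactly fair.

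**iv) Both together.** If $\xi(f)\le\eta^2/M$, then (12) gives $v\ge(1-\eta)/2$. Apply the argument of (9) to the coupling from step ii), and subtract $\Pr(Y\ne S)$. This yields
$$
\mathcal L^{\rm rob}(f;\epsilon)\ge v-\epsilon-\eta\ge\tfrac12-3\eta.
$$
Finally, $\eta^2/M\ge\exp(-c_\eta/\epsilon^2)$ for a constant $c_\eta$ that depends only on $\eta$. ∎
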